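\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{conjecture}[theorem]{Conjecture}
\setlist[enumerate]{label=(\alph*)}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\A{\mathbb{A}}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand\X[1]{\boldsymbol{X_{#1}}}
\newcommand\Z[1]{\boldsymbol{Z_{#1}}}

\title{Pulses and variance asymptotics in the antithetic integral control of unimolecular reaction networks with long phase-type delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase-type delays in an antithetic integral controller are known to preserve ergodicity and the regulation of the mean. We ask what they do to the stationary distribution. We consider any stable, output-controllable mass-action network with first-order reactions only. The actuation and sensing delays, which leave their reactants free, are multiplied by a factor $T\to\infty$ while all other parameters stay fixed. The outcome depends on the least number $m$ of delay phases that a signal must cross around the loop. If $m\ge2$, then for every gain the controlled network is empty with probability tending to one, although its mean output equals the set-point. The output becomes a train of pulses whose shape and period we compute. Its variance is asymptotic to an explicit constant times $T^{(m-1)/(m+1)}$, or times $T^{m/(m+1)}$ when only the sensing is delayed. When at least one delay is present, the variance stays bounded if and only if $m=1$ and that delay is in the actuation. For a single exponential actuation delay it converges to the open-loop variance, again for every gain. The results concern the exact jump process and use no moment closure.
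\end{abstract}

\section{Introduction}

Transcription, maturation and transport take time, so molecular feedback always acts with a delay. In open loop, a random delay can smooth out fluctuations \cite{Jansen,BK}. Inside a feedback loop, delays can amplify them \cite{Scott} and limit how far they can be suppressed \cite{Lestas}. A loop of particular interest is the antithetic integral controller \cite{BGK16}, which fixes the stationary mean of a chosen species and has been implemented in living cells \cite{Aoki}. Briat and Khammash \cite{BK} represented phase-type delays as unimolecular subnetworks and showed that inserting them in this controller changes neither the conditions for ergodicity nor the regulated mean. They also proposed to study the effect of delays on the variance.

The closed-loop moment equations do not close, and less is known beyond the mean. The approximate variance formula of \cite{BGK18} has a meaning only when an associated linear system is stable. Performance and noise tradeoffs are studied in \cite{Olsman,Kell}. The recent work \cite{Tkacik} treats the linear noise approximation and limits of rare controller reactions, and does not analyze in detail the regime where the deterministic equilibrium is unstable. For the deterministic model, boundedness of all solutions in that regime was proved only recently \cite{Wafi}. We know of no asymptotically exact description of a strongly oscillating stationary regime of the stochastic controller.

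The question of this paper is the following: if the mean is regulated however long the delays are, what does a single cell look like when they are very long? The answer depends on the least number $m$ of delay phases around the loop. When both controller reactions are delayed, as in \cite{BK}, one has $m\ge2$. For stable, output-controllable first-order networks and $m\ge2$, we prove that a typical cell contains no molecule of the controlled network at all when the delay scale $T$ is large. The mean is carried by pulses that recur with a period of order $T^{2m/(m+1)}$, which is much longer than the delay. We obtain the leading term of the variance, including its constant. It depends on the network only through the static gain, and not on the annihilation rate (Theorem~\ref{th:main}).

The case $m=1$ is different. If the only delay is in the actuation, the variance stays bounded. If that delay is exponential, the excess variance due to the controller vanishes as $T\to\infty$, whatever the gain (Theorem~\ref{th:one}). One slow exponential stage in the actuator thus removes the noise of the controller, while a second one makes it diverge.

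Short pulses separated by long recoveries are familiar from the asymptotics of deterministic delay equations \cite{Fowler,FM}, and our description of one cycle is in that spirit. The main difficulty is to prove that this cycle carries the stationary distribution, since we have no classification of the attractors for a general network and delay line. We compare entrance and exit probabilities, an idea borrowed from the theory of small random perturbations \cite{FW}. A burst of about $\sqrt T$ reference molecules is enough to start the cycle, whereas a pulse involves about $T^{m/(m+1)}$ of them. For $m\ge2$, entering the cycle is therefore far more likely than leaving it.

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:prelim} sets up the model and the probabilistic tools. Section~\ref{sec:moments} bounds the stationary moments. Loops with $m\ge2$ and $m=1$ are treated in Sections~\ref{sec:two} and~\ref{sec:one}. Section~\ref{sec:end} discusses what remains open.

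\medskip
\noindent\textbf{Notations.} We write $x^+=\max(x,0)$, and $|x|$ for the total count of a state $x$. Convolution is denoted by $*$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable or of a function of time. Functions defined on $[0,\infty)$ are extended by zero. Positive constants $c,C$ may change from line to line. They may depend on the model and on fixed exponents, but not on $T\ge1$.

\section{Preliminaries on the delayed closed-loop network}\label{sec:prelim}

\subsection{The network and its controller}

The controlled network, or \emph{plant}, has species $\X1,\ldots,\X d$ and finitely many reactions, all with first-order mass-action kinetics. Without control its mean solves $\dot x=Ax$ for a Metzler matrix $A$. The impulse response and the static gain from $\X1$ to the controlled species $\X\ell$ are
\[
\gamma(t)=e_\ell^\top e^{At}e_1,\qquad g=\int_0^\infty\gamma(t)\,dt .
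\]
The following stability and output-controllability conditions are in force throughout.

\begin{assumption}\label{hyp}
The matrix $A$ is Hurwitz stable and $g>0$.
\end{assumption}

Fixed phase-type delays inside the plant can be included by adding species, as in \cite{BK}. The controller has positive rates $\mu,\eta,k,\theta$ and reactions
\begin{equation}
\emptyset\xrightarrow{\mu}\Z1,\quad
\Z1+\Z2\xrightarrow{\eta}\emptyset,\quad
\Z1\xrightarrow{k,\,T\tau_a}\Z1+\X1,\quad
\X\ell\xrightarrow{\theta,\,T\tau_s}\X\ell+\Z2 .
\end{equation}
We use the non-absorbing realization of \cite{BK}. A firing leaves the reactant in place and puts one molecule into a delay line, from which the product emerges after an independent copy of the delay. Each of $\tau_a,\tau_s$ is either zero or phase-type, with density $\alpha e^{Ht}H_0$, where $\alpha$ is a probability row vector, $H$ is a subgenerator and $H_0=-H\mathbf 1$. The corresponding line has subgenerator $H/T$. If $D$ lists the counts in the phases of the lines, then $\Xi=(X,D,Z_1,Z_2)$ is a Markov process. We call its generator $\A$ and put $N=|X|+|D|$.

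The \emph{order} of a delay is the least number of phases that a molecule can visit; a zero delay has order $0$. For a phase-type delay it is the first $j\ge1$ with $\alpha H^{j-1}H_0\neq0$. Let $m_a,m_s$ be the two orders, and assume $m:=m_a+m_s\ge1$. Then $\tau_a+\tau_s$ has a bounded density, and its distribution function $F$ satisfies
\begin{equation}\label{eq:F}
F(t)\sim\kappa\,\frac{t^m}{m!}\quad(t\to0),\qquad c\min(1,t^m)\le F(t)\le C\min(1,t^m)
\end{equation}
for some $\kappa>0$. When $m_a\ge1$, the density of $\tau_a$ is denoted by $f_a$. We set
\begin{equation}
K=k\theta g,\qquad L=\left(\frac{T^m}{K\kappa}\right)^{1/(m+1)} .
\end{equation}
Here $K$ is the loop gain, and $L$ will turn out to be the response time of the loop.

\subsection{Cluster representation}

Molecules in the plant and in the lines evolve independently of each other. Each firing of the actuation reaction therefore starts a \emph{cluster}, made of the new molecule and all its descendants, up to and including the molecules of $\Z2$ that it \emph{delivers}. Each molecule present in the plant or the lines at time $0$ starts an \emph{initial cluster}. For a cluster, we write
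\begin{itemize}
\item $R$ for its total number of molecules, where a molecule crossing a line counts once;
\item $\zeta$ for the age at which its last molecule leaves the plant and the lines;
\item $\chi(u)$ for its number of deliveries up to age $u$;
\item $\xi(u)$ for its number of molecules of $\X\ell$ at age $u$.
\end{itemize}

\begin{lemma}\label{lem:cluster}
There is $\varepsilon_0\in(0,1]$ such that every cluster satisfies $\E e^{3\varepsilon_0R}\le C$ and $\P(\zeta\ge u)\le Ce^{-cu/T}$. For a cluster started by a firing,
\begin{gather}
k\E\chi(u)=KF_T(u),\qquad F_T(u):=\frac1g\int_0^u\gamma(v)F\Big(\frac{u-v}T\Big)dv,\label{eq:chi1}\\
\E[\chi(u)^2e^{\varepsilon_0R}]\le CF(u/T),\qquad
\E[(\chi(u+h)-\chi(u))^2e^{\varepsilon_0R}]\le Ch/T,\label{eq:chi2}\\
\P(\chi(u+1)\ge1)\ge cF(u/T).\label{eq:chi3}
\end{gather}
\end{lemma}

\begin{proof}
Take $v>0$ with $v^\top A<0$. Along the successive plant and sensing reactions of a cluster, $v^\top X$ has bounded increments, with conditional mean at most $-c$ until extinction. By Azuma's inequality the number of these reactions has an exponential tail. So does $R$, whose law does not depend on $T$. The mean number of molecules in the plant and the lines at age $u$ is at most $Ce^{-cu/T}$, which bounds the tail of $\zeta$.

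Now condition on the history of the cluster in the plant, with time counted from its entry there. This history determines $R$ and the times of the sensing firings, which have mean density $\theta\gamma$. A firing at time $v$ gives a delivery at an age distributed as $v+T(\tau_a+\tau_s)$. This proves \eqref{eq:chi1}, and also \eqref{eq:chi2} after bounding one factor of each square by $R$. Finally, a sensing firing with $v\le1$ has positive probability because $g>0$. This gives \eqref{eq:chi3}.
\end{proof}

We construct $\Xi$ from the following independent objects. A Poisson process $B$ of rate $\mu$ counts the births of $\Z1$. A unit-rate Poisson measure of points $(s,y)\in(0,\infty)^2$, marked with independent clusters, drives the actuation: a point is accepted if $y\le kZ_1(s-)$. A second such measure drives the annihilation, with acceptance if $y\le\eta Z_1(s-)Z_2(s-)$. The initial clusters complete the list. There is no explosion, since $Z_1(t)\le Z_1(0)+B(t)$ and clusters are finite. Martingales refer to the filtration that reveals each cluster entirely at its birth. The Markov property is always used in the natural filtration of $\Xi$, by restarting the construction.

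Let $J(t)$ count all deliveries in $(0,t]$, and define
\[
W=Z_1-Z_2,\qquad M=\min(Z_1,Z_2),\qquad I(s,t)=\int_s^tZ_1(u)\,du .
\]
Then
\begin{equation}\label{eq:balance}
W(t)=W(0)+B(t)-J(t),\qquad Z_1=W^++M,\qquad M^2\le Z_1Z_2 .
\end{equation}

\subsection{Concentration inequalities}

\begin{lemma}\label{lem:sum}
Let $(s_i,\omega_i)$ be the times and clusters of the actuation firings. Let $\psi(s,\omega)$ be a deterministic integer-valued function with $0\le\psi\le R(\omega)$, and let $\sigma$ be a bounded stopping time. Define
\begin{gather*}
\Sigma=\sum_{s_i\le\sigma}\psi(s_i,\omega_i),\qquad
\bar\Sigma=k\int_0^\sigma Z_1(s)\,\E\psi(s,\cdot)\,ds,\\
\Sigma^*=k\int_0^\sigma Z_1(s)\,\E[\psi(s,\cdot)^2e^{\varepsilon_0R}]\,ds .
\end{gather*}
For $0<\varepsilon\le\varepsilon_0$ and $\lambda>0$, we have, even conditionally on $B$,
\begin{equation}\label{eq:conc}
\P\big(|\Sigma-\bar\Sigma|>\varepsilon\Sigma^*+\lambda/\varepsilon\big)\le2e^{-\lambda}.
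\end{equation}
In particular, $\Sigma\le C(\Sigma^*+\lambda)$ with probability at least $1-2e^{-\lambda}$. Moreover,
\begin{equation}\label{eq:iso}
\E(\Sigma-\bar\Sigma)^2=k\,\E\int_0^\sigma Z_1(s)\,\E\psi(s,\cdot)^2\,ds .
\end{equation}
\end{lemma}

\begin{proof}
The processes
\[
\exp\Big(\pm\varepsilon\sum_{s_i\le t}\psi(s_i,\omega_i)-k\int_0^tZ_1(s)\,\E[e^{\pm\varepsilon\psi(s,\cdot)}-1]\,ds\Big)
\]
are supermartingales, and remain so if $B$ is revealed at time $0$. Markov's inequality and $e^x-1-x\le x^2e^{|x|}$ give \eqref{eq:conc}. The next assertion follows from $\bar\Sigma\le\Sigma^*$. Equation \eqref{eq:iso} is the isometry for compensated Poisson integrals.
\end{proof}

We record three companions of this lemma. First, the same exponential supermartingale shows that a counting process $Q$ with continuous compensator $\bar Q$ satisfies
\begin{equation}\label{eq:count}
Q(t)\ge\bar Q(t)/2-\lambda\quad\text{for all }t,
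\end{equation}
with probability at least $1-e^{-\lambda}$. Second, fix $s\ge0$ and $\varepsilon\in(0,1]$. Outside an event of probability $Ce^{-\lambda}$, we have for all $t\ge s$
\begin{gather}
|B(t)-B(s)-\mu(t-s)|\le\varepsilon\mu(t-s)+\lambda/\varepsilon,\label{eq:birth}\\
\int_s^tZ_1Z_2\,du\le C\big(Z_1(s)+t-s+\lambda\big).\label{eq:ann}
\end{gather}
The first line is the maximal Chernoff bound. The second follows from it and \eqref{eq:count}, since at most $Z_1(s)+B(t)-B(s)$ annihilations occur in $(s,t]$. Third, from an initial state $x$, the initial clusters and the clusters born by time $\sigma$ contain altogether at most
\begin{equation}\label{eq:size}
C\big(|x|+I(0,\sigma)+\lambda\big)
\end{equation}
molecules, outside an event of probability $3e^{-\lambda}$. This is Lemma~\ref{lem:sum} with $\psi=R$, together with a Chernoff bound for the initial clusters.

\section{Ergodicity and stationary moments}\label{sec:moments}

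\subsection{Bounds that are polynomial in the delay}

Ergodicity and regulation of the mean are due to \cite{BGK16,BK}, under some additional hypotheses. We need bounds that are explicit in $T$, so we give a direct proof. Its first step is a quantitative stochastic form of the observation, made in \cite{Wafi} for the deterministic model, that a lasting excess of $\Z1$ produces enough $\Z2$ to remove it.

\begin{proposition}\label{prop:erg}
For each $T\ge1$, the law of $\Xi(t)$ converges from every initial state to a unique stationary distribution $\pi$. Under $\pi$, for each $p\ge1$,
\begin{equation}\label{eq:apriori}
\|Z_1\|_p\le CL,\qquad\|N\|_p\le CLT,\qquad\E|\Xi|\le CT^4 .
\end{equation}
Moreover, $\E_\pi Z_1=\mu/K$, $\E_\pi[Z_1Z_2]=\mu/\eta$ and $\E_\pi X_\ell=\mu/\theta$.
\end{proposition}

\begin{proof}
Put $S_1=C_0L$ and $S=2S_1+2$, and let $Z_1(0)=z_1$. Consider the actuation points with $s\le S_1$, $y\le kj$ and $\chi(S_1+1)\ge1$. Their number is Poisson with mean at least $cjS_1F(S_1/T)$. By \eqref{eq:F}, this exceeds $12j$ if the constant $C_0$ is large. For $j\ge\max(z_1/4,CL)$, the following therefore hold with probability at least $1-3e^{-cj}$: there are at least $6j$ such points, $B(S)\le j$, and more than $5j$ annihilation points lie in $(S-1,S]\times[0,\eta j^2]$.

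Suppose that also $Z_1(S)\ge2j$. Then $Z_1\ge j$ on $[0,S]$, so $J(S-1)\ge6j$. At most $z_1+B(S)\le5j$ annihilations occur, so $Z_2\ge j$ on $[S-1,S]$. All the annihilation points above are then accepted, which is a contradiction. Hence $\P(Z_1(S)\ge2j)\le3e^{-cj}$, and $\|(Z_1(S)-z_1/2)^+\|_p\le CL$ from every initial state. Iterating, and bounding the increase of $Z_1$ between multiples of $S$ by that of $B$, we obtain $\limsup_{t\to\infty}\|Z_1(t)\|_p\le CL$.

Next apply Lemma~\ref{lem:sum} to $\psi=R\,1\{\zeta\ge t-s\}$, for all $\lambda$. By Lemma~\ref{lem:cluster} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:N}
\|N(t)\|_p\le C\Big\|\int_0^te^{-c(t-s)/T}Z_1(s)\,ds\Big\|_p+C+o(1)\qquad(t\to\infty),
\end{equation}
where the last term comes from the initial clusters. Thus $\limsup_t\|N(t)\|_p\le CLT$.

For each species $i$ of the plant or the lines, let $v_i$ be the mean number of deliveries of the cluster started by one such molecule. These numbers do not depend on $T$. The function $U=Z_2-Z_1+v^\top(X,D)$ satisfies $\A U=KZ_1-\mu$. It has bounded jumps and is unchanged by annihilation, so
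\[
\A U^2\le-2\mu Z_2+2KZ_1Z_2+C(1+Z_1+N)^2 .
\]
All moments are finite on bounded time intervals, and $\eta\int_0^t\E[Z_1Z_2]\,ds\le z_1+\mu t$. Dynkin's formula gives $\limsup_tt^{-1}\int_0^t\E Z_2\,ds\le C(LT)^2\le CT^4$. The time-averaged laws are therefore tight from every initial state.

The empty state is accessible from every state. Indeed, one can let all clusters die out, run further clusters until $Z_2\ge Z_1$, add births until $Z_1=Z_2$, and annihilate. Together with tightness, this shows that the empty state is reached almost surely and is positive recurrent. This proves the convergence, and \eqref{eq:apriori} follows from Fatou's lemma. The three identities follow from the stationary first-moment equations for $U$, $Z_1$ and $(X,D)$.
\end{proof}

\subsection{The controlled species as a filter of the actuating species}

Let $G(u)=\E\xi(u)$, which is the convolution of $\gamma$ with the law of $T\tau_a$. Let $G_0(u)$ be the probability that a cluster of age $u$ has a molecule in the plant. Then
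\begin{equation}\label{eq:G}
\|G\|_1=g,\quad\|G_0\|_1\le C,\quad G(u)+G_0(u)\le Ce^{-cu/T},\quad
G(u)\le\frac CTe^{-cu/T}\ \text{ if }m_a\ge1 .
\end{equation}
Put $\Phi_*=\mu/(\theta g)$ and $V_0=\Phi_*\int_0^\infty\E\xi(u)^2du$. The number $V_0$ does not depend on the delays. By Campbell's formula it is the \emph{open-loop variance}: the stationary variance of $X_\ell$ when $\X1$ is produced at the constant rate $\Phi_*$, which gives the mean $\mu/\theta$.

\begin{proposition}\label{prop:filter}
For the stationary process indexed by $\mathbb R$, let $Y=kG*Z_1$ and $Y_0=kG_0*Z_1$. Then $\E(X_\ell-Y)^2=V_0$, and $\P(X\ne0)\le\delta+\P(Y_0>\delta)$ for every $\delta>0$.
\end{proposition}

\begin{proof}
Start the construction at time $-S$ and let $S\to\infty$. The contribution of the initial clusters at time $0$ vanishes in $L^2$. The first claim is then \eqref{eq:iso} with $\psi=\xi(-s)$, since $k\E Z_1=\Phi_*$. For the second, count the clusters that occupy the plant at time $0$, in the order of their births, and stop when the compensator reaches $\delta$. The stopped count has mean at most $\delta$.
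\end{proof}

\section{Loops with at least two phases}\label{sec:two}

In this section $m\ge2$, so that $L\ge cT^{2/3}$. We use
\[
q=T^{0.55},\qquad r=T^{0.6},\qquad\Lambda=T\log^2T,\qquad\cE=\{x:|x|\le r\}.
\]
Thus $\sqrt T\ll q\ll r\ll L\ll\Lambda\ll L^2$, and $\cE$ is a set of nearly empty states. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cq}$ for all large $T$, uniformly over the initial states considered. Unless stated otherwise, the inequalities of Section~\ref{sec:prelim} are used with $\lambda=q$. Polynomially many of them then hold simultaneously w.o.p. In particular, we may use \eqref{eq:birth} and \eqref{eq:ann} for all integers $s$ up to a fixed power of $T$. The controller counts in the initial state $x$ are written $z_1,z_2$.

\subsection{Draining the delay lines}

A large stock of $\Z2$ switches the actuation off. If the stock lasts for a time $\Lambda$, the lines are nearly empty when it runs out.

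\begin{proposition}\label{prop:drain}
Fix an integer $n\ge1$. Let $|x|\le T^n$ and $\sigma=\inf\{t\ge0:Z_2(t)\le\sqrt T\}$. Then w.o.p.:
\begin{enumerate}
\item $\sigma<T^{n+1}$;
\item $Z_1(t)\le z_1+Cq$ and $I(0,t)\le C(z_1+t+q)/\sqrt T$ for all $t\le\sigma$;
\item if $\sigma\ge\Lambda$, then $\Xi(\sigma)\in\cE$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\sigma'=\min(\sigma,T^{n+1})$. For integers $s$ and $s\le t\le\sigma'$, inequality \eqref{eq:ann} gives
\begin{equation}\label{eq:leak}
I(s,t)\le C\big(Z_1(s)+t-s+q\big)/\sqrt T .
\end{equation}
Hence, when $s+1\le\sigma'$,
\[
Z_1(s+1)\le I(s,s+1)+B(s+1)-B(s)\le CZ_1(s)/\sqrt T+Cq .
\]
It follows that $Z_1\le z_1+Cq$ on $[0,\sigma']$ and $Z_1\le Cq$ on $[3n,\sigma']$. By \eqref{eq:balance}, \eqref{eq:size} and \eqref{eq:leak},
\[
B(\sigma')\le Z_1(\sigma')+z_2+J(\sigma')\le C\big(T^n+\sigma'/\sqrt T\big).
\]
This contradicts \eqref{eq:birth} if $\sigma'=T^{n+1}$, which proves (a) and (b).

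For each integer $j\in[\Lambda-1,T^{n+1}]$, apply Lemma~\ref{lem:sum} to $\psi=R\,1\{\zeta\ge j-s\}$, stopped at $\min(\sigma,j+1)$. On the event $j\le\sigma<j+1$, split the integral at $\lfloor j-\Lambda/2\rfloor$ and use \eqref{eq:leak} to get
\[
\Sigma^*\le C\int_0^\sigma e^{-c(j-s)/T}Z_1(s)\,ds\le T^Ce^{-c\Lambda/T}+C\Lambda/\sqrt T\le q .
\]
So the clusters born after time $0$ contribute at most $Cq$ to $N(\sigma)$. Each initial cluster satisfies $\E\exp(\varepsilon_0R\,1\{\zeta\ge\Lambda\})\le1+Ce^{-c\Lambda/T}$. There are at most $T^n$ of them, so w.o.p.\ they also contribute at most $Cq$. Therefore $|\Xi(\sigma)|\le Cq\le r$.
\end{proof}

\subsection{One cycle}

Let $w$ be the solution of
\begin{equation}\label{eq:w}
w(t)=t-\int_0^t\frac{(t-s)^m}{m!}\,w^+(s)\,ds,\qquad t\ge0 .
\end{equation}
Its second derivative is negative and nonincreasing on $(0,\infty)$. Hence $w$ has a unique positive zero $\rho_m$ and is negative afterwards. On $[0,\rho_m]$,
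\[
w(t)=\sum_{j\ge0}\frac{(-1)^j\,t^{j(m+1)+1}}{(j(m+1)+1)!}.
\]
We define two constants, a period and a pulse of $Z_1$ by
\begin{equation}\label{eq:P}
a_m=\int_0^{\rho_m}w\,dt,\qquad\tilde a_m=\int_0^{\rho_m}w^2dt,\qquad
P=a_mKL^2,\qquad\hat z(t)=\mu L\,w^+(t/L).
\end{equation}
Note that $K\|\hat z\|_1=\mu P$. A pulse thus leads to about $\mu P$ deliveries, which the reference reaction needs a time $P$ to cancel.

\begin{proposition}\label{prop:cycle}
There is a constant $b\ge4\rho_m$ with the following property. Let $\sigma_*=\inf\{t\ge bL:Z_2(t)\le\sqrt T\}$. For each fixed $\delta\in(0,1/2)$ and all $x\in\cE$, w.o.p.
\begin{equation}\label{eq:good}
\Xi(\sigma_*)\in\cE,\qquad|\sigma_*-P|\le\delta P,\qquad
\int_0^{\sigma_*}|Z_1-\hat z|\,dt\le\delta P,\qquad\sup_{t\le\sigma_*}Z_1(t)\le CL,
\end{equation}
where $C$ does not depend on $\delta$.
\end{proposition}

\begin{proof}
All estimates below hold w.o.p., with error terms that are uniform in $t$ and $x$.

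\emph{Step 1: the pulse.} Fix any $b\ge4\rho_m$. Inequality \eqref{eq:birth} with $\varepsilon=\sqrt{q/L}$ gives $B(t)=\mu t+o(t+L)$. Thus $Z_1\le CL$ on $[0,bL]$. By \eqref{eq:balance}, \eqref{eq:ann} and the Cauchy--Schwarz inequality, $\int_0^{bL}M\,dt\le CL$. The initial clusters deliver at most $Cr=o(L)$ molecules in total.

Let $J_0(t)$ count the deliveries up to time $t$ of the clusters born in $(0,bL]$. Apply Lemma~\ref{lem:sum} with $\psi=\chi(t-s)$ and $\varepsilon=\sqrt{q/L}$. By \eqref{eq:chi2}, $\Sigma^*\le CL^2F(t/T)$. For all integers $t\le2P+1$ we obtain
\begin{equation}\label{eq:J0}
J_0(t)=K\int_0^{bL}F_T(t-s)Z_1(s)\,ds+o\big(L+L^2F(t/T)\big).
\end{equation}
Both $J_0$ and the integral are nondecreasing, and the integral grows by at most $CLF((t+1)/T)$ on $[t,t+1]$. So \eqref{eq:J0} holds for all real $t\le2P$.

For $t\le bL$ the error in \eqref{eq:J0} is $o(L)$. By \eqref{eq:F}, $KLF_T(Lu)\to u^m/m!$ uniformly on $[0,b]$. Substitute in \eqref{eq:balance}. The function $w_T(t)=W(Lt)/(\mu L)$ then satisfies \eqref{eq:w} on $[0,b]$ up to an error $o(1)$. Gronwall's inequality gives $w_T\to w$ uniformly, and so
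\begin{equation}\label{eq:pulse}
\int_0^{bL}|Z_1-\hat z|\,dt=o(P).
\end{equation}

\emph{Step 2: the stock of $\Z2$ lasts.} Let $bL\le t\le2P$. For $s\le\rho_mL\le t/4$ and large $T$, we have $F_T(t-s)\ge\frac12F(t/2T)$. By \eqref{eq:F}, \eqref{eq:J0} and \eqref{eq:pulse},
\[
J_0(t)\ge c_0L^2\min\big(1,(t/T)^m\big)
\]
for large $T$, where $c_0>0$ does not depend on $b$. Now $L^2(t/T)^m\ge b^{m-1}t/(K\kappa)$. Since $m\ge2$, we can fix $b$ so large that $J_0(t)\ge2\mu t$ whenever $t\le c_0L^2/(2\mu)$. For larger $t$, the ratio $(t-bL)/T$ tends to infinity, and \eqref{eq:J0} gives $J_0(t)=(1+o(1))\mu P$. In both ranges,
\[
Z_2(t)\ge J_0(t)-B(t)-r>\sqrt T\qquad\text{provided that }t\le(1-\delta)P .
\]
Hence $\sigma_*\ge(1-\delta)P\ge bL+\Lambda$.

\emph{Step 3: the return.} By \eqref{eq:size}, $|\Xi(bL)|\le CL^2\le T^2$. Apply Proposition~\ref{prop:drain} at time $bL$. It gives $\Xi(\sigma_*)\in\cE$ and $Z_1\le CL$ up to time $\sigma_*$. With $\sigma'=\min(\sigma_*,2P)$, it also gives $I(bL,\sigma')=o(P)$. By Lemma~\ref{lem:sum}, the clusters born in $(bL,\sigma']$ deliver $o(P)$ molecules. Therefore
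\[
B(\sigma')\le Z_1(\sigma')+r+J(\sigma')\le(1+o(1))\mu P .
\]
This shows that $\sigma_*=\sigma'\le(1+\delta)P$. Together with \eqref{eq:pulse}, it proves \eqref{eq:good}.
\end{proof}

\subsection{Reaching the cycle}

The next bound is very small, but it is much larger than the probability $e^{-cq}$ that a cycle fails.

\begin{proposition}\label{prop:enter}
Fix an integer $n\ge3$. For large $T$ and all $x$ with $|x|\le T^n$ and $z_1\le T$, the process visits $\cE$ before time $T^{n+3}$ with probability at least $\exp(-\sqrt T\log^6T)$.
\end{proposition}

\begin{proof}
Put $\beta=\sqrt T\log^4T$ and $p_T=\P(B(1)\ge\beta)$, so that $p_T\ge\exp(-C\sqrt T\log^5T)$. Let
\[
\sigma=\inf\{t\ge\Lambda:Z_2(t)\le\sqrt T\},\qquad I=I(0,4\Lambda).
\]
Let $\mathcal H$ be the event that all initial clusters are extinct at time $\Lambda-1$ and that
\[
J(j+1+\sqrt T)-J(j-1)\le C\big(I/\sqrt T+\sqrt T\big)
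\]
for all integers $j\in[\Lambda,2\Lambda+1]$. Lemma~\ref{lem:cluster} and Lemma~\ref{lem:sum}, the latter with $\lambda=\sqrt T$, give $\P(\mathcal H^c\mid B)\le T^{-2}$.

Suppose that $\mathcal H$ holds and that, for one of these integers, $j-1<\sigma\le j$ and $B(j+1)-B(j)\ge\beta$. We claim that $I\ge T\log^3T$. Otherwise, on $[j+1,j+1+\sqrt T]$ we would have
\[
Z_1\ge W\ge-\sqrt T+\beta-C\sqrt T\log^3T\ge\beta/2 .
\]
This gives $I\ge\frac12T\log^4T$, a contradiction. The increment $B(j+1)-B(j)$ is independent of $\{j-1<\sigma\le j\}$, so summing over $j$ yields
\[
\P(I\ge T\log^3T)\ge p_T\big(\P(\sigma\le2\Lambda)-2\Lambda T^{-2}\big).
\]
Thus one of the events $\{\sigma>2\Lambda\}$ and $\{I\ge T\log^3T\}$ has probability at least $p_T/4$.

On the first event, $Z_2>\sqrt T$ throughout $[\Lambda,2\Lambda]$. For the second, count the clusters born before $4\Lambda$ with $\chi(T+1)\ge1$. By \eqref{eq:chi3} and \eqref{eq:count}, $J(5\Lambda)\ge cI-q$ w.o.p. Also $z_1+B(6\Lambda)\le C\Lambda$ w.o.p. Outside an event of probability $e^{-cq}$, the second event therefore forces $Z_2>\sqrt T$ throughout $[5\Lambda,6\Lambda]$.

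By \eqref{eq:size}, $|\Xi|\le T^{n+1}$ on $[0,6\Lambda]$ w.o.p. Apply Proposition~\ref{prop:drain} at time $\Lambda$ or $5\Lambda$. It shows that $\cE$ is visited before time $T^{n+3}$ with probability at least $p_T/4-e^{-cq}$, which is enough.
\end{proof}

\subsection{The stationary regime}

Define the output pulse by
\begin{equation}
\hat x(t)=\frac\mu\theta\,\frac PT\,f_a(t/T)\quad\text{if }m_a\ge1,\qquad
\hat x(t)=kg\,\hat z(t)\quad\text{if }m_a=0 .
\end{equation}

\begin{theorem}\label{th:main}
Consider a first-order plant satisfying Assumption~\ref{hyp}, any positive rates $\mu,\eta,k,\theta$, and delays of total order $m\ge2$. As $T\to\infty$ with all other parameters fixed, the following statements hold.
\begin{enumerate}
\item $\P_\pi(X=0)\to1$, while $\E_\pi X_\ell=\mu/\theta$ for every $T$.
\item The variance satisfies
\[
\frac{\Var_\pi X_\ell}{(\mu/\theta)^2}\sim
\begin{cases}
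a_m\,\|f_a\|_2^2\,\kappa^{-2/(m+1)}\,(KT)^{(m-1)/(m+1)}&\text{if }m_a\ge1,\\[4pt]
(\tilde a_m/a_m)\,\kappa^{-1/(m+1)}\,(KT)^{m/(m+1)}&\text{if }m_a=0 .
\end{cases}
\]
\item The stationary output is a train of pulses with the period $P$ of \eqref{eq:P}, in the following sense. There are random times $t_0<t_1<\cdots$, with $t_0<0$, such that $\max_{j:\,t_j\le T^3}|(t_{j+1}-t_j)/P-1|\to0$ in probability and
\[
\frac1{T^3}\,\E\int_0^{T^3}\Big(X_\ell(t)-\sum_{j\ge0}\hat x(t-t_j)\Big)^2dt=o(\Var_\pi X_\ell).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We work with the stationary process.

\emph{Step 1: the cycle carries the stationary distribution.} Let $\mathcal V_t$ be the event that $\Xi$ visits $\cE$ during $[t,t+2P]$. Fix $n\ge5$ and put $S=T^{n+4}$. After a visit to $\cE$, Proposition~\ref{prop:cycle} and the strong Markov property show that w.o.p.\ the next $\lceil S\rceil$ cycles all satisfy \eqref{eq:good}. Hence $\P(\mathcal V_0\setminus\mathcal V_S)\le e^{-cq}$. By stationarity,
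\[
\P(\mathcal V_S\setminus\mathcal V_0)=\P(\mathcal V_0\setminus\mathcal V_S)\le e^{-cq}.
\]
On the other hand, apply Proposition~\ref{prop:enter} at time $2P$, and then iterate Proposition~\ref{prop:cycle}. This gives
\[
\P(\mathcal V_S\setminus\mathcal V_0)\ge\tfrac12e^{-\sqrt T\log^6T}\,
\P\big(\mathcal V_0^c,\ |\Xi(2P)|\le T^n,\ Z_1(2P)\le T\big).
\]
Comparing the two bounds and using \eqref{eq:apriori}, we find
\[
\P(\mathcal V_0^c)\le e^{-cq}+CT^{4-n}+C(L/T)^p .
\]
Since $n$ and $p$ are arbitrary, $\P(\mathcal V_0^c)$ decays faster than every power of $T$.

\emph{Step 2: decomposition of $Z_1$.} Let $t_0$ be the first visit to $\cE$ in $[-4P,-2P]$, or $-2P$ if there is none. Put $t_{j+1}=\inf\{t\ge t_j+bL:Z_2(t)\le\sqrt T\}$ and $\hat X=\sum_j\hat x(\cdot-t_j)$. Fix $\delta\in(0,1/2)$. Let $\mathcal G$ be the event that $\Xi(t_0)\in\cE$ and that each cycle $[t_j,t_{j+1}]$ with $t_j\le T^3$ satisfies \eqref{eq:good}. By Step 1 and Proposition~\ref{prop:cycle}, $\P(\mathcal G^c)$ decays faster than every power of $T$. This proves the claim on the spacings in (c).

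The fourth moments of $X_\ell$, $Y$ and $\hat X$ are bounded by a power of $T$, by \eqref{eq:apriori} and because $t_{j+1}-t_j\ge bL$. We may therefore neglect $\mathcal G^c$ in all second moments. On $\mathcal G$, write for $t\le T^3$
\begin{equation}\label{eq:dec}
Z_1(t)=Z_1(t)1\{t<t_0\}+\sum_j\hat z(t-t_j)+\Delta(t),
\end{equation}
and set $\Delta=0$ after $T^3$. Then $|\Delta|\le CL$, and the integral of $|\Delta|$ over each cycle is at most $\delta P$. In particular, $\|\Delta\|_1\le C\delta T^3$. By \eqref{eq:G}, the first term of \eqref{eq:dec} contributes at most $T^Ce^{-cP/T}$ in $L^2$ to $Y(t)$ and $Y_0(t)$ for $t\ge0$. This is negligible, since $P/T\ge cT^{1/3}$.

\emph{Step 3: variance and pulse shape.} Let $V_T=\|\hat x\|_2^2/P$, that is,
\[
V_T=\Big(\frac\mu\theta\Big)^2\|f_a\|_2^2\,\frac PT\quad\text{if }m_a\ge1,\qquad
V_T=\Big(\frac\mu\theta\Big)^2\frac{\tilde a_m}{a_m}\,KL\quad\text{if }m_a=0 .
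\]
Then $V_T\to\infty$, and (b) says that $\Var_\pi X_\ell\sim V_T$. On $\mathcal G$ we have $\|G*\Delta\|_\infty\le CV_T$. For $m_a=0$ this follows from $|\Delta|\le CL$. For $m_a\ge1$ it follows by summing the last bound of \eqref{eq:G} over the cycles. Consequently,
\[
\|G*\Delta\|_2^2\le\|G*\Delta\|_\infty\,\|G*\Delta\|_1\le C\delta V_TT^3 .
\]
The function $kG*\hat z$ is the convolution of $\hat x$ with a probability density. If $m_a\ge1$, this density is $(\gamma/g)*(\hat z/\|\hat z\|_1)$; it has scale $L=o(T)$, while $\hat x$ is a fixed profile dilated by $T$. If $m_a=0$, the density is $\gamma/g$, while $\hat x$ is a fixed profile dilated by $L\to\infty$. In both cases, continuity of translations in $L^2$ gives
\[
\|kG*\hat z-\hat x\|_2=o(\|\hat x\|_2).
\]
Both functions are bounded by $T^Ce^{-ct/T}$, so the overlaps between different pulses are negligible. The window $[0,T^3]$ contains $(1+O(\delta)+o(1))T^3/P$ pulses. Therefore
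\[
\frac1{T^3}\E\int_0^{T^3}(Y-\hat X)^2dt\le(C\delta+o(1))V_T,\qquad
\frac1{T^3}\E\int_0^{T^3}\hat X^2dt=(1+O(\delta)+o(1))V_T .
\]
By Proposition~\ref{prop:filter}, $\E(X_\ell-Y)^2=V_0=o(V_T)$. The times $t_j$ do not depend on $\delta$, so we may let $\delta\to0$. Stationarity of $X_\ell$ now gives (b) and (c).

\emph{Step 4: the plant is empty.} On $\mathcal G$, the sum $\sum_j(G_0*\hat z)(t-t_j)$ is at most $T^Ce^{-c\Lambda/T}=o(1)$ outside the intervals $[t_j,t_j+\Lambda]$. These intervals cover a fraction $O(\Lambda/P)=o(1)$ of $[0,T^3]$. Also $\|G_0*\Delta\|_1\le C\delta T^3$. Since $Y_0$ is stationary and $\delta$ is arbitrary, $Y_0(0)\to0$ in probability. Proposition~\ref{prop:filter} then gives (a).
\end{proof}

The period depends on the delay distributions only through their behavior near zero, as recorded by $m$ and $\kappa$. The reason is that a pulse of $Z_1$ is ended by the few molecules that cross the lines fastest. When they arrive, far more molecules are still in transit, and these keep the controller switched off for the rest of the period.

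\section{Loops with a single phase}\label{sec:one}

For $m=1$ the time $L^2$ is of order $T$, so the lines need not drain between pulses. The actuating species is nevertheless absent most of the time.

\begin{proposition}\label{prop:off}
Let $m\ge1$. As $T\to\infty$, $\P_\pi(Z_1>0)\to0$ and $\P_\pi(W\ge-j)\to0$ for each fixed $j$.
\end{proposition}

\begin{proof}
Fix $S>0$ and start from $\pi$. The clusters born after time $0$ make on average at most $\mu SF(S/T)\to0$ deliveries in $[0,S]$. The other deliveries and $W(0)$ are independent of $B(S)$. By \eqref{eq:balance},
\[
\limsup_{T\to\infty}\P_\pi(|W|\le j)\le(2j+1)\max_i\P(B(S)=i).
\]
Letting $S\to\infty$ shows that $\P_\pi(|W|\le j)\to0$ for every $j$. By Proposition~\ref{prop:erg}, we also have $\P_\pi(W>j)\le\mu/(Kj)$ and $\P_\pi(W<-j,\,Z_1>0)\le\mu/(\eta j)$. Both claims follow by taking $j$ large in these bounds.
\end{proof}

\begin{theorem}\label{th:one}
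Consider a first-order plant satisfying Assumption~\ref{hyp} and any positive rates $\mu,\eta,k,\theta$.
\begin{enumerate}
\item If $m_a=0$ and $m_s=1$, then $\P_\pi(X=0)\to1$ and $\Var_\pi X_\ell\to\infty$ as $T\to\infty$.
\item If $m_a=1$ and $m_s=0$, then $\sup_{T\ge1}\Var_\pi X_\ell<\infty$.
\item If $\tau_a$ is exponential and $m_s=0$, then $\Var_\pi X_\ell$ converges to the open-loop variance $V_0$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We again use the stationary process.

(a) Here $G_0$ is integrable and independent of $T$. The times before $-S$ contribute $\Phi_*\int_S^\infty G_0\,du$ to the mean of $Y_0(0)$, which is small for large $S$. The times in $[-S,0]$ contribute at most
\[
k\,\sup_{[-S,0]}Z_1\cdot\int_{-S}^01\{Z_1>0\}\,dt .
\]
The supremum has mean at most $\mu/K+\mu S$, and the integral tends to $0$ in probability by Proposition~\ref{prop:off}. Hence $Y_0(0)\to0$ in probability, and Proposition~\ref{prop:filter} gives $\P(X=0)\to1$. The variance diverges because
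\begin{equation}\label{eq:CS}
(\mu/\theta)^2\le\E X_\ell^2\;\P(X_\ell>0).
\end{equation}

(b) We first show that
\begin{equation}\label{eq:IT}
\|I(0,T)\|_p\le CT\qquad\text{for every }p\ge1 .
\end{equation}
Let $T'=\lceil T\rceil$, let $j$ exceed a large constant, and put $h=\sqrt{jT}$. Since $m_a=1$, the density $f_a$ is bounded below on $[0,2]$. For integers $0\le i<i'\le T'$, a cluster born in $[0,i]$ therefore makes a delivery in $(i,i']$ with probability at least $c(i'-i-1)/T$. Use \eqref{eq:count}--\eqref{eq:ann} with $\lambda=h$ and $\varepsilon=1$, and use \eqref{eq:apriori}, where now $L\le C\sqrt T$. Outside an event of probability $Cj^{-p}+CT^2e^{-h}\le Cj^{-p}$, we have $Z_1(0)\le h$, the bounds \eqref{eq:birth} and \eqref{eq:ann} for all integers $s\le T'$, and
\begin{equation}\label{eq:fast}
J(i')-J(i)\ge c\,I(0,i)\,\frac{i'-i-1}T-h\qquad\text{for all such }i,i' .
\end{equation}

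We claim that then $I(0,T')\le Ch^2$. We may assume that there is a first integer $i\le T'$ with $I(0,i)>h^2$. There is a time in $[(i-1-h)^+,i-1]$ at which $Z_1\le h$: take time $0$ if $i-1\le h$, and otherwise use $I(0,i-1)\le h^2$. By \eqref{eq:birth}, $Z_1\le Ch$ on $[i-1,i]$, and so $I(0,i)\le Ch^2$. For $i\le t\le T'$, equations \eqref{eq:balance} and \eqref{eq:fast} give
\[
W(t)\le Ch+2\mu(t-i)-cj(t-i-2)^+\le Ch-(t-i),
\]
provided that $cj\ge2\mu+1$. Hence $\int_i^{T'}W^+dt\le Ch^2$. By \eqref{eq:ann}, we also have $\int_0^{T'}M\,dt\le C\sqrt{T(T+h)}\le Ch^2$. This proves the claim. Thus $\P(I(0,T)>CjT)\le Cj^{-p}$ for every $p$, which gives \eqref{eq:IT}.

Split the past into intervals of length $T$. Then \eqref{eq:G} and \eqref{eq:IT} give $\|Y\|_2\le C$, and Proposition~\ref{prop:filter} gives $\|X_\ell\|_2\le C$. This proves (b). The same argument bounds $\|X_i\|_2$ for every species of the plant. In the same way, \eqref{eq:N} gives $\|N\|_4\le CT$.

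(c) After rescaling $T$, we may assume that $\tau_a$ has mean one. The line then feeds the plant at the rate $\Phi=D/T$. We have $\E\Phi=\Phi_*$ and, by the proof of (b), $\|\Phi\|_4\le C$. Taking expectations in
\[
T\,\A(\Phi-\Phi_*)^2=2(\Phi-\Phi_*)(kZ_1-\Phi)+(kZ_1+\Phi)/T
\]
gives
\begin{equation}\label{eq:Phi}
\E(\Phi-\Phi_*)^2=k\,\E[(\Phi-\Phi_*)Z_1]+\Phi_*/T .
\end{equation}
Let $v^\top=-\theta e_\ell^\top A^{-1}\ge0$ and $Q=W-v^\top X$. Then $\A Q=-\theta g(\Phi-\Phi_*)$. The function $Q$ has bounded jumps, is unchanged by annihilation, and is at most $W$. Hence
\[
\A(Q^+)^2\le-2\theta g\,Q^+(\Phi-\Phi_*)+C(1+\Phi+|X|)\,1\{W\ge-C\}.
\]
The left side has stationary mean zero. By Proposition~\ref{prop:off} and the Cauchy--Schwarz inequality, it follows that $\E[(\Phi-\Phi_*)Q^+]\le o(1)$. Furthermore,
\[
0\le Z_1-Q^+\le(M+v^\top X)\,1\{Z_1>0\},
\]
and $\E M^2\le\mu/\eta$. H\"older's inequality gives
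\[
\E\big[|\Phi-\Phi_*|(Z_1-Q^+)\big]\le C\,\P(Z_1>0)^{1/4}\to0 .
\]
So \eqref{eq:Phi} shows that $\Phi\to\Phi_*$ in $L^2$.

Finally, $Y=\gamma*\bar\Phi$, where $\bar\Phi(t)=(k/T)\int_{-\infty}^te^{-(t-s)/T}Z_1(s)\,ds$. The isometry \eqref{eq:iso}, applied to the indicator of being in the line, gives $\E(\Phi-\bar\Phi)^2=\Phi_*/T$. Hence $Y\to g\Phi_*=\mu/\theta$ in $L^2$. Proposition~\ref{prop:filter} then gives $\E(X_\ell-\mu/\theta)^2\to V_0$.
\end{proof}

\begin{corollary}
For a first-order plant satisfying Assumption~\ref{hyp}, fixed positive rates and $m\ge1$, the following statements are equivalent:
\begin{enumerate}
\item $\Var_\pi X_\ell$ stays bounded as $T\to\infty$;
\item $\P_\pi(X_\ell>0)$ does not tend to zero as $T\to\infty$;
\item the sensing is not delayed and $f_a(0)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (c) means $(m_a,m_s)=(1,0)$, so it implies (a) by Theorem~\ref{th:one}(b). Statement (a) implies (b) by \eqref{eq:CS}. Statement (b) implies (c) by Theorems~\ref{th:main}(a) and~\ref{th:one}(a).
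\end{proof}

\begin{example}
Take the gene expression plant
\[
\X1\xrightarrow{\gamma_1}\emptyset,\qquad\X1\xrightarrow{k_2}\X1+\X2,\qquad\X2\xrightarrow{\gamma_2}\emptyset,
\]
with $\ell=2$, so that $g=k_2/(\gamma_1\gamma_2)$. With an exponential actuation delay of mean $T$ and no sensing delay,
\[
\Var_\pi X_2\to\frac\mu\theta\Big(1+\frac{k_2}{\gamma_1+\gamma_2}\Big).
\]
Now add an exponential sensing delay of mean $T$. Then $m=2$, $\kappa=1$ and $\|f_a\|_2^2=1/2$. The series for $w$ gives $\rho_2\approx3.017$ and $a_2\approx2.634$, and
\[
P=a_2K^{1/3}T^{4/3},\qquad
\Var_\pi X_2\sim\frac{a_2}2\Big(\frac\mu\theta\Big)^2\Big(\frac{k\theta k_2}{\gamma_1\gamma_2}\,T\Big)^{1/3}.
\]
\end{example}

\section{Concluding statements}\label{sec:end}

For the first-order networks considered here, ergodicity and the mean do not depend on the controller delays, but the stationary distribution depends on them strongly. As the delays grow, the set-point is met only as an average over a few active cells and a large majority of empty ones. The sole exception is a delay of order one in the actuation with no delay in the sensing.

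This bears on the use of phase-type distributions as approximations. Any delay distribution is a weak limit of phase-type distributions of any prescribed order $j\ge1$. To see this, take a phase-type approximation, add a very short Erlang delay of order $j$, and mix in an Erlang distribution of order $j$ with a small weight. Two arbitrarily close fits of the same data can therefore predict different exponents for the period and the variance. Read as a design rule, Theorem~\ref{th:one}(b) says that, without a sensing delay, routing any fixed positive fraction of the actuation through a single phase keeps the variance bounded. The bound depends on that fraction.

We have not treated basal production, bimolecular plants or the absorbing realization of the delays, and our estimates are not uniform in the gain or in $m$. Within the present model, the growth rate of the variance is left undetermined in one case, that of Theorem~\ref{th:one}(a). A heuristic balance between the noise injected while $\Z1$ is present and the damping provided by the line suggests the following statement, which we have not proved.

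\begin{conjecture}
If $\tau_a=0$ and $\tau_s$ is exponential, then $\Var_\pi X_\ell$ is of order $T^{1/3}$ as $T\to\infty$.
\end{conjecture}

\begin{thebibliography}{99}

\bibitem{Aoki} S.~K. Aoki, G. Lillacci, A. Gupta, A. Baumschlager, D. Schweingruber and M. Khammash. A universal biomolecular integral feedback controller for robust perfect adaptation. \emph{Nature}, 570:533--537, 2019.

\bibitem{BGK16} C. Briat, A. Gupta and M. Khammash. Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks. \emph{Cell Systems}, 2:15--26, 2016.

\bibitem{BGK18} C. Briat, A. Gupta and M. Khammash. Antithetic proportional-integral feedback for reduced variance and improved control performance of stochastic reaction networks. \emph{J. R. Soc. Interface}, 15:20180079, 2018. arXiv:1711.08291.

\bibitem{BK} C. Briat and M. Khammash. Ergodicity analysis and antithetic integral control of a class of stochastic reaction networks with delays. arXiv:1811.09188, 2018.

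\bibitem{Fowler} A.~C. Fowler. An asymptotic analysis of the delayed logistic equation when the delay is large. \emph{IMA J. Appl. Math.}, 28:41--49, 1982.

\bibitem{FM} A.~C. Fowler and M.~C. Mackey. Relaxation oscillations in a class of delay differential equations. \emph{SIAM J. Appl. Math.}, 63:299--323, 2002.

\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.

\bibitem{Jansen} M. Jansen and P. Pfaffelhuber. Stochastic gene expression with delay. arXiv:1305.6635, 2013.

\bibitem{Kell} B. Kell, R. Ripsman and A. Hilfinger. Noise properties of adaptation-conferring biochemical control modules. \emph{Proc. Natl. Acad. Sci. USA}, 120:e2302016120, 2023.

\bibitem{Lestas} I. Lestas, G. Vinnicombe and J. Paulsson. Fundamental limits on the suppression of molecular fluctuations. \emph{Nature}, 467:174--178, 2010.

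\bibitem{Olsman} N. Olsman, A.-A. Baetica, F. Xiao, Y.~P. Leong, R.~M. Murray and J.~C. Doyle. Hard limits and performance tradeoffs in a class of antithetic integral feedback networks. \emph{Cell Systems}, 9:49--63, 2019.

\bibitem{Scott} M. Scott. Long delay times in reaction rates increase intrinsic fluctuations. arXiv:0908.2923, 2009.

\bibitem{Tkacik} G. Tka\v{c}ik, P. Gagrani and M. Khammash. Information-theoretic bounds and costs of antithetic control. arXiv:2611.40524, 2026.

\bibitem{Wafi} M.~K. Wafi, A.~C.~B. de Oliveira and E.~D. Sontag. Boundedness of solutions in feedback systems with antithetic controllers. arXiv:2604.27290, 2026.

\end{thebibliography}

\end{document}
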